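# Ratchet: Can One Audit Certify an Agent Forever?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that plans with a learned world model needs real evidence before its proposals are adopted, and every verdict it receives leaks some of that evidence. Known guarantees for reusing an audit therefore charge either for the number of states or for the number of requests. We show that a gate which promotes state by state need pay for neither. Statewise improvement makes value functions increase pointwise, and private random thresholds turn increasing functions into nested sets. Nested sets cannot overfit a sample, however adaptively they are chosen. The resulting evaluator, *Ratchet*, certifies infinitely many adaptive requests from $O(H^4\gamma^{-2}\log(m/\alpha))$ draws of each of $m$ transition rows, at horizon $H$, margin $\gamma$ and risk $\alpha$. The state space may be infinite. On finite state spaces a refinement needs $\widetilde O(H^3/\gamma^2)$ draws, which is necessary up to logarithms even for one fixed request. If the agent can read the audit, or if promotion is decided by expected return, every gate needs a number of draws linear in the number of states.

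## 1 Introduction

Agents that plan with learned world models revise their behavior continually, and a revision that succeeds in imagination may fail in reality. Zhu et al. (2026) place a statistical gate between proposal and adoption. Their closed-loop gate (Theorem 3 there) accepts a candidate state by state, wherever its certified one-step advantage is positive. Their shared audit (Theorem 4 there) samples every transition row in advance and then supports any number of adaptive requests. With $D$ states, it takes on the order of $H^4(D+\log(m/\alpha))/\gamma^2$ draws per row. They prove that $\gamma^{-2}$ is necessary, and make no such claim for $D$ or $H$.

The factor $D$ pays for learning each row in total variation, which a single comparison does not require. Adaptive data analysis can remove it, but then the sample size grows with the number of requests. Neither approach uses the fact that a closed-loop gate moves the agent in only one direction. This suggests a question: *does statewise improvement wear out the audit that certifies it?*

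With the usual empirical Bellman backup it does: an agent that sees only verdicts can reconstruct the sample and obtain a harmful promotion. With a slightly different backup it does not. We develop **Ratchet**, which compares the value of each sampled successor with a private random threshold and reports only how many thresholds have been passed. Our contributions are:

- **Limits of reuse.** Order $D/\gamma^2$ draws per row are necessary if the audit is public or if the gate compares expected returns (Theorem 1).
- **Unlimited closed-loop reuse.** With a sealed audit and statewise promotion, the term $D$ disappears and no dependence on the number of requests replaces it (Theorem 2).
- **Optimal evidence cost.** Infinitely many adaptive requests cost $\widetilde\Theta(H^3/\gamma^2)$ draws per row, the same as one fixed request (Theorems 3 and 4).

## 2 Related Work

**Certified improvement from a fixed sample.** Safe policy improvement compares a candidate with a baseline using one dataset (Petrik et al., 2016; Laroche et al., 2019). With a generative model, $\widetilde\Theta(H^3/\gamma^2)$ draws per row determine optimal values (Azar et al., 2013; Agarwal et al., 2020), and the logarithmic term is now sharp (Zurek and Chen, 2026). These bounds concern policies that are nearly optimal in the empirical model. Evaluating all policies at once costs an extra factor of the number of states (Yin and Wang, 2021). Sidford et al. (2018) use monotone value iterates with fresh samples, and Jin et al. (2025) reuse samples inside a prescribed algorithm by adding noise. Here the policies are chosen by an arbitrary agent and may be far from optimal.

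**Adaptive reuse of evidence.** Differential privacy supports many adaptive queries on one sample (Dwork et al., 2015; Bassily et al., 2016). Gribelyuk et al. (2026) answer $K$ queries to accuracy $\eta$ with $\widetilde O(\sqrt K/\eta+1/\eta^2)$ samples, or with $\sqrt{\log D}\,\eta^{-2}\operatorname{polylog}(K/\eta)$ samples on a domain of size $D$. The Ladder (Blum and Hardt, 2015) and REUSE (Sun et al., 2026) exploit improvement of a scalar score. All of these bounds diverge with $K$, and Theorem 1 shows that for a scalar score on a large domain they must. The everlasting database of Woodworth et al. (2018) stays valid by buying new samples. Our audit is never replenished.

**Borrowed techniques.** Lemma 1 rests on the Markov property of the empirical process. Related ideas appear in interactive testing with shrinking rejection regions (Lei and Fithian, 2018) and in charging a record only for the queries it affects (Kaplan et al., 2021). Random thresholds are classical dithering, and Blanc (2023) answers queries with fresh Bernoulli votes. Theorem 3 uses the mechanism of Gribelyuk et al. as a black box. It also uses batching as in Feldman and Steinke (2017), lazy updates as in Ben-Eliezer et al. (2020), and the total-variance argument of Azar et al. (2013).

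## 3 Set up

Let $\mathcal S$ be a standard Borel state space, with $D=|\mathcal S|$ possibly infinite and finitely many actions. A further state $\dagger$ is absorbing and has zero reward. The reward $r(s,a)\in[0,1]$ and the initial law $\rho$ are known. Transitions are

$$P(\cdot\mid s,a)=\sum_{j=1}^m\lambda_j(s,a)P_j,$$

where $\lambda(s,a)$ is a known probability vector and the *rows* $P_1,\dots,P_m$ are unknown laws on $\mathcal S\cup\{\dagger\}$. A tabular world has one row per state–action pair. General weights give the anchor model of Yang and Wang (2019).

Policies are stationary Markov kernels. Let $\tau$ be the hitting time of $\dagger$. We assume $\mathbb E^\pi_{s,a}\tau\le H$ for all $\pi,s,a$, where $H\ge2$ is an integer. This covers discounting, and it covers finite horizons with time included in the state. The values $V^\pi,Q^\pi$ lie in $[0,H]$, and $J(\pi)=\int V^\pi d\rho$.

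An *audit of size $n$* consists of $n$ independent draws from every row, taken before any request. The initial policy $\pi_0$ is fixed. In round $k=0,1,\dots$ the agent submits a candidate $\kappa_k$ against the incumbent $\pi_k$. Define

$$d_k(s)=\int Q^{\pi_k}(s,a)\,(\kappa_k-\pi_k)(da\mid s),\qquad \Gamma_k=J(\kappa_k)-J(\pi_k).$$

The gate chooses $g_k:\mathcal S\to\{0,1\}$ and sets $\pi_{k+1}=g_k\kappa_k+(1-g_k)\pi_k$. A *closed-loop gate* decides each state separately, and its contrast at $s$ is $d_k(s)$. A *return gate* takes $g_k$ constant, and its contrast is $\Gamma_k$.

The agent may know the true world. It has a private seed, independent of the audit and of the gate's coins, which accounts for its world models and other experience. The audit is *sealed* if the agent sees only the gate's outputs, and *public* if it also sees the draws. All strategies are measurable.

**Definition 1 (Valid gate).** A gate is *$(\gamma,\alpha)$-valid* if, for every world and every agent, the following holds with probability at least $1-\alpha$, simultaneously in all rounds and states. Every promotion has positive contrast, and every contrast of at least $\gamma$ is promoted.

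On this event, the performance-difference identity shows that a closed-loop gate keeps $V^{\pi_{k+1}}\ge V^{\pi_k}$ everywhere.

**Theorem 1 (When the state space must be paid for).** *Let $0<\gamma\le1/8$, $\alpha\le1/10$ and $L\ge1$. There is a family of tabular worlds with $H=2$ and $D=2L+1$ on which $(\gamma,\alpha)$-validity requires*

$$n\ge\frac{L}{2048\,\gamma^2}$$

*in each of the following cases:*

1. *a return gate with a public audit, even for one round;*
2. *a closed-loop gate with a public audit, even for two rounds;*
3. *a return gate with a sealed audit, even for a fixed list of $2^L$ candidates.*

Appendix B gives the construction. Letting $L$ grow shows that, in these three cases, no finite audit suffices on an infinite state space, even with $m=2$. The rest of the paper settles the fourth case.

*Table 1: Draws per row for unlimited reuse in tabular worlds, with $H\ge4$, $\alpha$ and the number of actions fixed.*

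| | Public audit | Sealed audit |
|---|---|---|
| Return gate | $\Theta(D/\gamma^2)$ | $\Theta(D/\gamma^2)$ |
| Closed-loop gate | $\Theta(D/\gamma^2)$ | $\Theta(\log m/\gamma^2)$ |

## 4 Reliability under Monotone Reuse

### 4.1 Nested queries

**Lemma 1 (Nested queries do not overfit).** *Let $Z_1,\dots,Z_n$ be i.i.d. with law $\nu$. Let $A_1\subseteq A_2\subseteq\cdots$ be measurable sets, and put $N_t=\#\{i:Z_i\in A_t\}$ and $p_t=\nu(A_t)$. Suppose $A_t$ is determined by $N_1,\dots,N_{t-1}$ and a seed independent of the sample. Then, for $x\in(0,1]$,*

$$\mathbb P\Big\{\sup_t|N_t/n-p_t|>x\Big\}\le2e^{-2nx^2},\tag{1}$$

$$\mathbb P\{\exists\,t<u:\ N_t=N_u,\ p_u-p_t>x\}\le(2/x)\,e^{-nx/2}.\tag{2}$$

Bound (1) is Hoeffding's bound for one fixed set, although the sets here come from no prescribed class. Appendix C.1 proves the lemma by an exact identity in law.

### 4.2 From nested queries to closed-loop promotion

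A *row oracle* receives a pointwise nondecreasing sequence of functions $f:\mathcal S\cup\{\dagger\}\to[0,H]$. It returns a nondecreasing sequence of answers in $[0,H]$ that changes only finitely often.

The *dithered oracle* attaches to each draw $X_{j,i}$ from row $j$ a private threshold $U_{j,i}$, uniform on $[0,H]$ and drawn once. It answers

$$\widetilde P_jf=\frac Hn\,\#\{i:U_{j,i}<f(X_{j,i})\}.\tag{3}$$

For $c\in[0,H]^m$ define

$$Q_c(s,a)=\min\Big\{H,\ r(s,a)+\sum_j\lambda_j(s,a)c_j\Big\},\qquad V_{c,\pi}(s)=\int Q_c(s,a)\,\pi(da\mid s),$$

with both set to zero at $\dagger$.

**Ratchet** keeps one oracle per row and a vector $c$, initially zero. In round $k$ it does the following.

1. Present $f=V_{c,\pi_k}$ to all oracles and replace $c$ by their answers. Repeat until $c$ is unchanged.
2. Publish $\widetilde Q_k=Q_c$.
3. Accept any *admissible* $\pi_{k+1}$, meaning that $\int\widetilde Q_k(s,a)(\pi_{k+1}-\pi_k)(da\mid s)\ge0$ at every $s$.

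The oracles then see a nondecreasing sequence of functions over the whole run, and step 1 always terminates (Appendix A). Admissible updates include policy iteration with any switching rule, conservative mixtures with a greedy policy, and statewise mirror ascent. They need no margin.

**Theorem 2 (Unlimited closed-loop reuse).** *Run Ratchet with dithered oracles on a sealed audit of size $n$. For every agent that chooses admissible updates, with probability at least $1-\alpha$,*

$$\sup_{k\ge0}\|\widetilde Q_k-Q^{\pi_k}\|_\infty\le H^2\sqrt{\frac{\log(2m/\alpha)}{2n}}.\tag{4}$$

*Consequently, the closed-loop gate*

$$g_k(s)=\mathbb I\Big\{\int\widetilde Q_k(s,a)(\kappa_k-\pi_k)(da\mid s)>\gamma/2\Big\}\tag{5}$$

*is $(\gamma,\alpha)$-valid whenever $n>8H^4\gamma^{-2}\log(2m/\alpha)$.*

Appendix C.2 gives the proof. The same audit also measures the error of any world model, in the form required by the gate of Zhu et al.

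**Corollary 1 (World-model certificates).** *Let $\varepsilon$ be the right side of (4). Suppose the agent submits bounded predictions $\widehat Q_k$ with each candidate, and put $b_k=|\widehat Q_k-\widetilde Q_k|+\varepsilon$. Promote $s$ when*

$$\int\widehat Q_k\,d(\kappa_k-\pi_k)>\int b_k\,d(\kappa_k+\pi_k).$$

*With probability at least $1-\alpha$, every promotion has $d_k(s)>0$, and in all rounds*

$$|\widehat Q_k-Q^{\pi_k}|\le b_k\le|\widehat Q_k-Q^{\pi_k}|+2\varepsilon.$$

Sealing and monotonicity do not suffice without the change of backup. Let the *empirical gate* with threshold $\beta$ promote $s$ whenever its advantage in the empirical model exceeds $\beta$.

**Proposition 1 (The empirical backup leaks).** *For every $L\ge2$ there is a tabular world with $H=3$ and $D=2L+2$ whose only random row $P_*$ is uniform on $L$ states, with the following property. For every $n$ and $\beta\in[0,1/2)$, an agent that sees only the empirical gate's verdicts recovers the empirical row $\overline P_*$ exactly. It obtains a promotion that lowers $J$ whenever $\beta<\operatorname{TV}(\overline P_*,P_*)/8$.*

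This distance is typically of order $\min\{1,\sqrt{D/n}\}$. The state-space term therefore cannot simply be deleted from the empirical radius. Appendix C.3 describes the agent.

## 5 Optimal Evidence Cost

### 5.1 Reducing an infinite run to finitely many queries

Dithering discards variance information, which costs a factor $H$ in Theorem 2. To recover it, we use dithered counts only to detect change. By (2), a mean barely moves while its count is constant, and a count changes only finitely often. An infinite run thus reduces to a bounded number of ordinary adaptive queries.

**Theorem 3 (Optimal horizon).** *Let $\mathcal S$ be finite and $0<\varepsilon\le1$. There are row oracles using*

$$n=\frac{H^3}{\varepsilon^2}\operatorname{polylog}\frac{mH}{\varepsilon\alpha}$$

*sealed draws per row such that, for every agent that chooses admissible updates, $\sup_k\|\widetilde Q_k-Q^{\pi_k}\|_\infty\le\varepsilon$ with probability at least $1-\alpha$. With $\varepsilon=\gamma/5$, gate (5) is $(\gamma,\alpha)$-valid.*

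The polylogarithm involves only the displayed quantities. Appendix D.1 constructs the oracles.

### 5.2 The cost of one request

**Theorem 4 (Evidence for one request).** *Let $H\ge4$, $0<\gamma\le1$, $\alpha\le1/10$ and $M\ge1$. There are tabular worlds with $m=3M+1$ rows, and one fixed request, on which every $(\gamma,\alpha)$-valid closed-loop gate needs*

$$n\ge\frac{H^3\log(M/\alpha)}{32\,\gamma^2}.$$

Appendix D.2 adapts the standard instance of Azar et al. (2013). Thus Theorem 2 is optimal up to a constant for each fixed $H\ge4$, and Theorem 3 is optimal up to logarithms in all parameters.

## 6 Conclusion

A sealed audit that certifies statewise improvement never wears out. On finite state spaces its size is, up to logarithms, that needed for a single request. Publishing the audit, or promoting on expected return, restores a cost linear in the number of states.

The results assume known rewards, an unchanging world and sampling access to the rows. A finite-horizon kernel shared across stages is sampled separately at each stage, which multiplies the total query count by $H$. We do not determine the exact logarithmic factor in Theorem 3, and on infinite state spaces we prove only the $H^4$ bound.

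## Appendix A: Deterministic Properties of the Evaluator

### A.1 Monotonicity and termination

The map $c\mapsto V_{c,\pi}$ is nondecreasing. Suppose the functions presented so far form a nondecreasing sequence. Then so do the vectors $c$, including the initial zero vector.

If the next pass belongs to the same round, its function is therefore at least the previous one. If it opens round $k+1$, the last pass of round $k$ left $c$ unchanged, and admissibility gives $V_{c,\pi_{k+1}}\ge V_{c,\pi_k}$. By induction, the whole sequence of functions is nondecreasing. This holds for every outcome of the audit, accurate or not.

Answers change only finitely often, so every round terminates. At termination, $c_j$ is oracle $j$'s answer to $V_{c,\pi_k}$.

### A.2 Error propagation

**Lemma 2.** *Fix $c\in[0,H]^m$ and $\pi$. Put $e_j=|c_j-P_jV_{c,\pi}|$ and $\bar e(s,a)=\sum_j\lambda_j(s,a)e_j$. Then*

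$$|Q_c-Q^\pi|(s,a)\le\mathbb E^\pi_{s,a}\sum_{t<\tau}\bar e(s_t,a_t).$$

*Proof.* Since $Q^\pi=r+PV^\pi\le H$, truncation at $H$ cannot increase the distance to $Q^\pi$. Hence

$$|Q_c-Q^\pi|\le\Big|\sum_j\lambda_jc_j-PV^\pi\Big|\le\bar e+P|V_{c,\pi}-V^\pi|.$$

Also $|V_{c,\pi}-V^\pi|\le\int|Q_c-Q^\pi|\,d\pi$. After $T$ iterations the remainder is at most $H\,\mathbb P(\tau>T)$, which tends to zero. ∎

The three upper bounds of order $D/\gamma^2$ in Table 1 are those of Zhu et al., and Lemma 2 transfers them to our setting. With probability at least $1-\alpha$, all empirical rows $\overline P_j$ have total-variation error $O(\sqrt{(D+\log(m/\alpha))/n})$. For any $\pi$, take a fixed point of the continuous self-map $c\mapsto(\overline P_jV_{c,\pi})_j$ of $[0,H]^m$. Lemma 2 bounds $\|Q_c-Q^\pi\|_\infty$ by $H^2$ times that error, simultaneously for all policies.

## Appendix B: Public Audits and Return Gates

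**Proof of Theorem 1.** The states are $s_0$ and the pairs $(i,\xi)\in[L]\times\{\pm1\}$, and $\rho$ is concentrated at $s_0$. At a pair, action $a\in\{0,1\}$ earns $a$ and terminates. At $s_0$, action *stay* earns $1/2+\gamma$ and terminates. Action *go* earns zero and moves according to

$$P_\theta(i,\xi)=\frac{1+4\gamma\theta_i\xi}{2L},\qquad\theta\in\{\pm1\}^L.$$

The policy $\pi_0$ stays at $s_0$ and plays $0$ elsewhere. For $\phi\in\{\pm1\}^L$, let $\sigma_\phi$ go at $s_0$ and play $1$ exactly at the pairs $(i,\phi_i)$. Writing $C(\phi)=\langle\theta,\phi\rangle/L$, we have

$$J(\sigma_\phi)-J(\pi_0)=\gamma\,(2C(\phi)-1).\tag{6}$$

Draw $\theta$ uniformly, and suppose $n<L/(2048\gamma^2)$.

*What the audit reveals.* Let $\mathcal D$ be the audit and $\mu_i=\mathbb E[\theta_i\mid\mathcal D]$. Compare $P_\theta$ with the law obtained by setting $\theta_i=0$. Pinsker's inequality and independence of the coordinates give

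$$\mathbb E\mu_i^2\le2I(\theta_i;\mathcal D)\le2I(\theta_i;\mathcal D\mid\theta_{-i})\le\frac{2n}L\operatorname{kl}\big(\tfrac12+2\gamma,\tfrac12\big)\le\frac{32\gamma^2n}L\le\frac1{64}.$$

If $\phi$ is conditionally independent of $\theta$ given $\mathcal D$, then $\mathbb EC(\phi)\le L^{-1}\sum_i\mathbb E|\mu_i|\le1/8$. Markov's inequality applied to $1+C(\phi)\ge0$ yields

$$\mathbb P\{C(\phi)>1/2\}\le3/4.\tag{7}$$

*Public audits.* An informed agent takes $\phi=\theta$. An imitating agent draws $\phi$ from the posterior of $\theta$ given $\mathcal D$. The pair $(\mathcal D,\phi)$ has the same law in both cases.

Against a return gate, both agents submit $\sigma_\phi$. Let $E$ be the event that it is promoted.

Against a closed-loop gate, both first submit $\sigma_\phi$ modified to stay at $s_0$, and then submit $\sigma_\phi$. Let $E$ be the event that the first round promotes all pairs $(i,\phi_i)$ and the second promotes $s_0$. Those pairs have advantage $1$. Once they are promoted, the advantage at $s_0$ is (6).

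For the informed agent, (6) equals $\gamma$, so $\mathbb P(E)\ge1-\alpha$. The event $E$ is determined by $\mathcal D$, $\phi$ and the gate's coins, so the same bound holds for the imitator. By (6) and (7), the imitator obtains a promotion with nonpositive contrast with probability at least $1/4-\alpha>\alpha$. This contradicts validity in at least one world.

*Sealed return gates.* The agent submits all $\sigma_\phi$ in a fixed order. On the validity event, the incumbent's return never decreases. After $\sigma_\theta$ has been considered, that return exceeds $J(\sigma_\theta)-\gamma=J(\pi_0)$.

The final incumbent is therefore some $\sigma_{\widehat\phi}$ with $C(\widehat\phi)>1/2$. Assign $\widehat\phi$ a fixed value if nothing is promoted. Then $\widehat\phi$ is a function of $\mathcal D$ and the gate's coins, and (7) gives $1-\alpha\le3/4$, a contradiction. ∎

## Appendix C: Monotone Reuse

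### C.1 An identity in law

**Proof of Lemma 1.** Condition on the seed. Each history of counts then determines the next set and its mass.

Define a second experiment with independent uniform variables $W_1,\dots,W_n$ on $[0,1]$. It runs the same strategy, but answers a request for a set of mass $p$ by $\#\{i:W_i\le p\}$. We show by induction on $t$ that $(N_1,\dots,N_t)$ has the same law in both experiments.

Fix a history $(n_1,\dots,n_{t-1})$ of positive probability, and a further value $n_t$. The history determines nonrandom sets $A_1\subseteq\dots\subseteq A_t$. The first experiment produces $(n_1,\dots,n_t)$ if and only if the fixed cells

$$A_1,\ A_2\setminus A_1,\ \dots,\ A_t\setminus A_{t-1},\ A_t^c$$

contain $n_1,\ n_2-n_1,\ \dots,\ n_t-n_{t-1},\ n-n_t$ sample points. Indeed, when these counts match, the strategy selects exactly these sets.

This event has a multinomial probability with cell masses $p_1,\ p_2-p_1,\ \dots,\ 1-p_t$. The same argument gives the same probability in the second experiment, with the cells $[0,p_1],(p_1,p_2],\dots,(p_t,1]$.

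Hence $(p_t,N_t)_{t\ge1}$ has the same law in both experiments. In the second, $N_t/n=F_n(p_t)$, where $F_n$ is the empirical distribution function of the $W_i$. The Dvoretzky–Kiefer–Wolfowitz–Massart inequality (Massart, 1990),

$$\mathbb P\{\sup_p|F_n(p)-p|>x\}\le2e^{-2nx^2},$$

proves (1).

If $N_t=N_u$ and $p_u-p_t>x$, then $(p_t,p_u]$ contains no $W_i$. It does contain one of the intervals $((l-1)x/2,\ lx/2]$ with $1\le l\le2/x$. Each of these is empty with probability $(1-x/2)^n\le e^{-nx/2}$, which proves (2). ∎

### C.2 The dithered gate

**Proof of Theorem 2.** Fix a row $j$ and let $Z_i=(X_{j,i},U_{j,i})$. Take as seed the agent's seed together with the draws and thresholds of all other rows. Given this seed, each function presented to row $j$ is determined by that row's previous counts.

By Appendix A.1, the sets $A_f=\{(x,u):u<f(x)\}$ are nested. The mass of $A_f$ is $P_jf/H$. Lemma 1 and a union bound over rows show that, with probability at least $1-\alpha$,

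$$|\widetilde P_jf-P_jf|\le H\sqrt{\frac{\log(2m/\alpha)}{2n}}$$

for every row and every function ever presented. Lemma 2 and $\mathbb E\tau\le H$ give (4).

Gate (5) makes only admissible updates. For the stated $n$, the right side of (4) is below $\gamma/4$, so every estimated advantage has error below $\gamma/2$. An estimate above $\gamma/2$ then implies $d_k(s)>0$, and $d_k(s)\ge\gamma$ implies an estimate above $\gamma/2$. ∎

**Proof of Corollary 1.** At a promoted state,

$$\int\widetilde Q_k\,d(\kappa_k-\pi_k)\ge\int\widehat Q_k\,d(\kappa_k-\pi_k)-\int|\widehat Q_k-\widetilde Q_k|\,d(\kappa_k+\pi_k)>2\varepsilon.$$

The updates are therefore admissible. On event (4), this inequality gives $d_k(s)>0$, and the triangle inequality gives both bounds on $b_k$. ∎

### C.3 Reading the sample from verdicts

**Proof of Proposition 1.** The states are $y_1,\dots,y_L$, a state $x$, and probes $z_1,\dots,z_{L+1}$. The initial state is $z_{L+1}$. State $x$ has one action, with zero reward and row $P_*$ uniform on the $y_i$. At every other state, action $a\in\{0,1\}$ earns $a$ and terminates. Probes also have an action *go*, which earns zero and leads to $x$.

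Initially, each $y_i$ plays $0$, and each probe plays $1$ with probability $1/4$ and $0$ otherwise. Let $V$ be the incumbent's value on the $y_i$. It is the same in the true and empirical models.

At a probe that has not been changed, a *test with parameter* $t\in[0,3/4]$ proposes *go* with probability $1/4$, action $1$ with probability $t$, and action $0$ otherwise. Its empirical and true advantages are

$$\tfrac14\overline P_*V+t-\tfrac14\qquad\text{and}\qquad\tfrac14P_*V+t-\tfrac14.$$

In stage $i=1,\dots,L$, the agent first raises $V(y_i)$ from $0$ to $1/2$. This is promoted because $\beta<1/2$. Now $\overline P_*V=C_i/(2n)$, where $C_i$ counts the draws in $\{y_1,\dots,y_i\}$.

The agent then tests $z_i$ with $t=l/(8n)$ for $l=0,1,\dots$ until promotion. The empirical advantage is $(C_i+l)/(8n)-1/4$. It is negative at $l=0$ and at least $1/2$ at $l=6n$. The first promoted $l$ therefore satisfies

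$$C_i+l=\lfloor8n(\beta+1/4)\rfloor+1,$$

which reveals $C_i$. After $L$ stages the agent knows $\overline P_*$.

Put $T=\operatorname{TV}(\overline P_*,P_*)$ and suppose $\beta<T/8$. The agent raises $V$ from $1/2$ to $1$ on the set where $\overline P_*>P_*$. Then $\overline P_*V-P_*V=T/2$ and $P_*V\le1-1/(2L)$.

Choose $0<\zeta<\min\{1/(8L),\ T/8-\beta\}$ and test $z_{L+1}$ with $t=(1-P_*V)/4-\zeta$. The empirical advantage is $T/8-\zeta>\beta$, so the test is promoted. The true return falls by $\zeta$. ∎

## Appendix D: The Optimal Horizon

### D.1 A variance-sensitive row oracle

We use the following result.

> **Gribelyuk et al. (2026, Theorem 1.2).** For $\eta,\delta\in(0,1)$ there is a randomized mechanism that, given $(\sqrt K/\eta+1/\eta^2)\operatorname{polylog}(2K/(\eta\delta))$ independent samples from an unknown law on a finite domain, answers $K$ adaptively chosen $[0,1]$-valued queries. With probability at least $1-\delta$, all answers are within $\eta$ of their population means.

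We call this mechanism a *server*, and clip its answers to $[0,1]$.

**Proof of Theorem 3.** Let $\eta$ be the largest number in $(0,1/100]$ with $75H\eta\log(H/\eta)\le\varepsilon$. Then $1/\eta=O((H/\varepsilon)\log(2H/\varepsilon))$. Put

$$\Lambda=\log(H/\eta)\ge1,\qquad q=\Big\lceil\frac2\eta\log\frac{4mH}{\eta\alpha}\Big\rceil,\qquad K=H(q+1).$$

*Construction.* Fix a row $j$. A *block* $Y$ consists of $H$ independent draws from $P_j$, and $\bar f(Y)$ is the average of $f$ over the block. For $\ell=1,\dots,H$ define the layers

$$h_\ell^f(Y)=\min\{1,\max\{0,\bar f(Y)-\ell+1\}\},\qquad p_\ell(f)=\mathbb Eh_\ell^f(Y).$$

Each layer is nondecreasing in $f$, and $\sum_\ell p_\ell(f)=P_jf$.

Each layer has a *trigger*, consisting of $q$ blocks $Y_i$ with private thresholds $U_i$ uniform on $[0,1]$. Its count is $\#\{i:U_i<h_\ell^f(Y_i)\}$. The row also has one server on blocks, with parameters $K$, $\eta$ and $\delta=\alpha/(2m)$. All triggers and servers use disjoint draws.

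When a function $f$ arrives, the oracle sends $h_\ell^f$ to the server if $f$ is the first function or if layer $\ell$'s count has changed. Counts are nondecreasing, so the server receives at most $K$ queries in the entire run.

Let $y_\ell$ be the largest answer received so far for layer $\ell$. The oracle returns $\sum_\ell\psi(y_\ell)$, where

$$\psi(y)=\begin{cases}0,&y\le3\eta,\\ y,&3\eta<y<1-3\eta,\\ 1,&y\ge1-3\eta.\end{cases}$$

This answer lies in $[0,H]$, is nondecreasing, and changes finitely often. We have therefore defined a row oracle.

*Sample size.* The triggers use $H^2q=\widetilde O(H^3/\varepsilon)$ draws per row. Since $K=\widetilde O(H^2/\varepsilon)$, the server uses

$$H\cdot\widetilde O\big(H^2\varepsilon^{-3/2}+H^2\varepsilon^{-2}\big)=\widetilde O(H^3/\varepsilon^2)$$

draws. All hidden factors are polylogarithmic in $mH/(\varepsilon\alpha)$.

*The good event.* Fix one trigger and treat all other randomness, including the servers' samples and coins, as the seed. The trigger is then queried on nested sets determined by its own previous counts. By (2), except with probability $\alpha/(2mH)$, its mean $p_\ell$ rises by at most $\eta$ while its count is unchanged.

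Next fix one server and condition on all randomness outside it. The rest of the system is an adaptive analyst asking at most $K$ queries, which we pad with constant queries if it asks fewer. All answers are $\eta$-accurate except with probability $\alpha/(2m)$.

A union bound over $mH$ triggers and $m$ servers leaves an event of probability at least $1-\alpha$. We work on this event.

*Accuracy of one row.* Let $f$ be the current function and write $p_\ell=p_\ell(f)$. Every past answer concerned a function at most $f$, so $y_\ell\le p_\ell+\eta$. The latest query for layer $\ell$ was made at the current count, so $y_\ell\ge p_\ell-2\eta$.

If $p_\ell\le\eta$, then $\psi(y_\ell)=0$. If $p_\ell\ge1-\eta$, then $\psi(y_\ell)=1$. In all cases $|\psi(y_\ell)-y_\ell|\le3\eta$. Hence

$$|\psi(y_\ell)-p_\ell|\le5\min\{\eta,\ p_\ell,\ 1-p_\ell\}.\tag{8}$$

Let $\mu$ and $\sigma_j^2$ be the mean and variance of $f$ under $P_j$, and put $R=\sigma_j\sqrt{2\Lambda/H}+\Lambda$. A block averages $H$ variables of range $H$. By Bernstein's inequality, each of the events $\bar f\ge\mu+R$ and $\bar f\le\mu-R$ has probability at most $e^{-\Lambda}=\eta/H$.

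Thus $\min\{p_\ell,1-p_\ell\}\le\eta/H$ unless $\mu-R<\ell<\mu+R+1$. At most $2R+2$ layers are exceptional. Summing (8), the oracle's error is at most

$$5\eta(2R+3)\le25\eta\Lambda\Big(1+\frac{\sigma_j}{\sqrt H}\Big)\le\frac{\varepsilon}{3H}\Big(1+\frac{\sigma_j}{\sqrt H}\Big).\tag{9}$$

Since $\sigma_j\le H/2$, this is at most $1$.

*Summing along a trajectory.* Consider the end of round $k$, with $f=V_{c,\pi_k}$ and $\widetilde Q=\widetilde Q_k$. Let $v(s,a)$ be the variance of $f$ under $P(\cdot\mid s,a)$. Jensen's inequality and the law of total variance give $\sum_j\lambda_j\sigma_j\le\sqrt v$. In the notation of Lemma 2, (9) therefore yields

$$\bar e\le\frac\varepsilon{3H}\Big(1+\sqrt{v/H}\Big).\tag{10}$$

Row errors and rewards are at most $1$, so $\widetilde Q\le Pf+2$. Both $\widetilde Q$ and $Pf$ lie in $[0,H]$, and hence $\widetilde Q^2-(Pf)^2\le4H$. Also $f(s)^2\le\int\widetilde Q(s,a)^2\pi_k(da\mid s)$.

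Along a true trajectory of $\pi_k$, for $t<\tau$, it follows that

$$v(s_t,a_t)\le\mathbb E\big[\widetilde Q(s_{t+1},a_{t+1})^2\mid s_t,a_t\big]-\widetilde Q(s_t,a_t)^2+4H.$$

Telescope up to time $T$. The boundary term is at most $H^2\,\mathbb P(\tau>T)$, which tends to zero. Therefore $\mathbb E\sum_{t<\tau}v(s_t,a_t)\le4H^2$, and Cauchy–Schwarz gives

$$\mathbb E\sum_{t<\tau}\sqrt{v(s_t,a_t)}\le2H^{3/2}.$$

Lemma 2 and (10) now give

$$\|\widetilde Q_k-Q^{\pi_k}\|_\infty\le\frac\varepsilon{3H}(H+2H)=\varepsilon.$$

For $\varepsilon=\gamma/5<\gamma/4$, validity of gate (5) follows as in Appendix C.2. ∎

### D.2 The matching lower bound

**Proof of Theorem 4.** The states are $z_1,\dots,z_M$, $x_1,\dots,x_M$ and $w$. At $z_j$, two actions with zero reward lead to $w$ and to $x_j$, respectively. States $w$ and $x_j$ have one action, which earns $1$ and either terminates or remains in place.

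In world $0$, all these states terminate with probability $u=2/H$. World $j$ differs only at $x_j$, which terminates with probability $u'=1/(H/2+\gamma)$. Expected lifetimes are at most $1+H/2+\gamma\le H$.

The incumbent moves from every $z_j$ to $w$, and the candidate moves from every $z_j$ to $x_j$. In world $j\ge1$, the advantage is $\gamma$ at $z_j$ and zero elsewhere. In world $0$ it is zero everywhere.

Let $E_j$ be the event that $z_j$ is the only promoted state. These events are disjoint. Validity gives $\mathbb P_j(E_j)\ge1-\alpha$ and $\sum_j\mathbb P_0(E_j)\le\alpha$. Choose $j$ with $\mathbb P_0(E_j)\le\alpha/M$. By data processing,

$$n\operatorname{kl}(u',u)\ge\operatorname{kl}\big(\mathbb P_j(E_j),\mathbb P_0(E_j)\big)\ge(1-\alpha)\log\frac M\alpha-\log2\ge\frac12\log\frac M\alpha.$$

Finally, $|u-u'|\le4\gamma/H^2$ and $u(1-u)\ge1/H$. Therefore

$$\operatorname{kl}(u',u)\le\frac{(u-u')^2}{u(1-u)}\le\frac{16\gamma^2}{H^3},$$

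and the claim follows. ∎
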